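# Reusable Rounding Libraries for Quantized Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Product-aware rounding chooses the up/down decisions in an activation row so that their errors cancel after multiplication by a weight block. Without clipping, Sao, Miniskar, Valero-Lara, Teranishi, and Seal certify squared error $rR^2/4$ for a block of rank $r$ and largest gap-weighted row norm $R$. Their construction makes a new copy of the row for each block. We ask how many copies must be prepared in advance so that every block finds one meeting this certificate.

For $K$ active coordinates and fixed rank, the answer has exponent $\min\{r,\,r/2+1\}$. Rank one needs $K$ or $K+1$ copies. At every rank $r\ge2$, we prove that $\Omega_r(K^{r/2+1})$ copies are necessary and $O_r(K^{r/2+1}\log K)$ suffice. We also determine the whole tradeoff between copies and error, up to at most one logarithmic factor.

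The lower bound is a plank theorem in codimension $r$, proved by minimizing a Newtonian potential. The upper bound extends Beck's theorem on random signed sums to arbitrary rounding offsets, at the optimal radius. As a consequence, one fixed table of stochastic-rounding thresholds serves all rows and all rank-$r$ blocks simultaneously.

## 1. Introduction

A rounding that suits one weight block can be the worst choice for another. Take the row $x=(0.5,\,0.5)$ on the integer grid. Against the block $(1,\,1)^\top$, the copy $(1,0)$ has error $0$ and the copy $(1,1)$ has error $1$. Against $(1,\,-1)^\top$, the errors are exchanged. Keeping both copies solves the problem for every block $(v_1,v_2)^\top$: one of the errors $(v_1\pm v_2)/2$ has magnitude at most $\max_k|v_k|/2$.

Sao et al. [1] show that a row can be rounded for a given rank-$r$ block with squared error at most $rR^2/4$, however long the row is. They identify the repeated rounding as an obstacle to reuse, and show by a Hadamard example that one shared copy cannot serve all blocks. We study the range between one shared copy and a fresh copy per block. A *library* is a set of rounded copies prepared from the row alone, and each block selects its best member. **How large must a library be to retain the certificate for every block of rank $r$?**

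Two classical arguments suggest different answers. Splitting the coordinates at $r$ cut points gives $O(K^r)$ copies when all offsets equal $1/2$. Testing a library against a random block shows that $\Omega_r(K^{r/2})$ copies are needed. From rank three onward, neither exponent is correct.

| Rank | Copies necessary | Copies sufficient |
|---|---|---|
| $1$ | $K$ | $K+1$ |
| $2$ | $\Omega(K^2)$ | $O(K^2\log K)$; $O(K^2)$ at offsets $1/2$ |
| $r\ge3$ | $\Omega_r(K^{r/2+1})$ | $O_r(K^{r/2+1}\log K)$ |

*Table 1. Library size for squared error $rR^2/4$. The first row and the $O(K^2)$ entry follow from classical arguments.*

For the lower bound, we treat the product errors of the copies as charges repelled from the origin and choose a block of least energy. If one error were small, a rank-one change of the block could move it onto a sphere about its current position. Every other error would then also move on a sphere. Newton's shell theorem shows that none of their potentials increases on average, whatever the correlations among the copies.

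For the upper bound, we show that independent stochastic rounding meets the exact certificate with probability $\Omega_r(K^{-r/2})$. A block is described by $Kr$ real parameters, so sampling slightly more than $K^{r/2+1}$ copies covers all blocks.

**Contributions.**

1. **Necessary copies.** We prove an explicit lower bound for every offset vector, every rank $r\ge2$, and every library (Theorem 3.2).
2. **Stochastic rounding.** We bound from below the probability of meeting the certificate, uniformly over all offsets (Theorem 4.5).
3. **The tradeoff.** We determine the library size at every error level from the certificate upward, within one logarithmic factor (Theorem 5.2).
4. **A fixed table.** The same thresholds can generate the library for every activation row (Corollary 5.3).

**Organization.** Section 2 defines libraries. Section 3 proves the lower bound, and Section 4 analyzes one stochastic rounding. Section 5 combines them. Section 6 relates the results to earlier work, and Section 7 states what remains open. Appendix A contains one deferred proof.

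## 2. Libraries on fixed grids

### 2.1 Feasible copies and normalized blocks

We use the model of [1] without clipping. A row has $K$ active coordinates with offset fractions $\theta\in(0,1)^K$. A rounded copy is a vector $\chi\in\{0,1\}^K$ of up/down decisions. Multiplying each row of the weight block by its local grid gap gives a matrix $V$ with rows $v_k^\top$. The product error is
$$
V^\top(\chi-\theta)=\sum_{k=1}^K(\chi_k-\theta_k)v_k .
$$
Unmarked norms are Euclidean.

Suppose $V\ne0$ has rank at most $r$. Divide by $R=\max_k\|v_k\|$ and choose orthonormal coordinates on the row span. This turns $V$ into a member of
$$
\mathcal V_r=\{V\in\mathbb R^{K\times r}:\ \|v_k\|\le1\text{ for all }k\}.
$$
Conversely, every member of $\mathcal V_r$ comes from a weight block. Output width and unequal gaps therefore play no further role.

A library $\mathcal C\subseteq\{0,1\}^K$ *achieves radius $t$ at rank $r$* if
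$$
\min_{\chi\in\mathcal C}\|V^\top(\chi-\theta)\|\le t\qquad\text{for every }V\in\mathcal V_r. \tag{1}
$$
Let $N_r(\theta,t)$ be the least size of such a library, and put $N_r(K,t)=\max_\theta N_r(\theta,t)$. We assume $K\ge r$. Blocks of rank exactly $r$ are then dense in $\mathcal V_r$, so restricting (1) to them gives the same number.

### 2.2 The certificate radius

**Lemma 2.1 (Rank certificate [1, Section 3]).** *Let $V$ have rank at most $r$ and rows of norm at most one. For every $x\in[0,1]^K$, some binary $\chi$ satisfies $\|V^\top(\chi-x)\|^2\le r/4$.*

*Proof.* A vertex $x^\star$ of $\{z\in[0,1]^K:V^\top z=V^\top x\}$ has at most $r$ fractional coordinates. Rounding them independently without bias gives expected squared error $\sum_kx_k^\star(1-x_k^\star)\|v_k\|^2\le r/4$. ∎

We call $t_r=\sqrt r/2$ the *certificate radius*. It is the smallest radius at which $N_r(K,t)$ is finite. Indeed, with offsets $1/2$, $r$ orthonormal rows, and all other rows zero, every copy has error exactly $t_r$.

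### 2.3 Notation

| Symbol | Meaning |
|---|---|
| $w_k=\min\{\theta_k,1-\theta_k\}$ | Least possible error at coordinate $k$ |
| $L=\sum_kw_k$, $\ \sigma=(\sum_kw_k^2)^{1/2}$ | Total and Euclidean size of these errors |
| $q_k=\theta_k(1-\theta_k)$ | Variance of stochastic rounding at coordinate $k$ |
| $c_r,\ C_r$ | Positive constants depending only on $r$, which may change between uses |

**Running example.** The *half-offset row* $\theta=\frac12\mathbf 1$ has $L=K/2$ and $\sigma=\sqrt K/2$. Its error vectors are sign vectors divided by two.

## 3. A lower bound from Newtonian potentials

Fix $r\ge2$ and a library of $N$ copies, with error vectors $e_i=\chi^i-\theta$. We use only that $|e_{ik}|\ge w_k$ for all $i$ and $k$. The goal is a block for which every product error $V^\top e_i$ is large.

### 3.1 A block of least energy

The Newtonian kernel in $\mathbb R^r$ is
$$
\kappa(s)=\begin{cases}-\log s,&r=2,\\ s^{2-r},&r\ge3,\end{cases}\qquad \kappa(0)=+\infty .
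$$
Newton's shell theorem [2, Theorem 9.7] states that, for $y\ne0$ and $\zeta$ uniform on the centered sphere of radius $a\ge0$,
$$
\mathbb E\,\kappa(\|y+\zeta\|)=\kappa(\max\{\|y\|,a\}). \tag{2}
$$
Define a penalty $P$ and an energy $\Phi$ by
$$
P(V)=\sum_kw_k\|v_k\|^2,\qquad
\Phi(V)=\sum_{i=1}^N\kappa(\|V^\top e_i\|)+\mu P(V),\qquad
\mu=\frac{8rN}{L}\Big(\frac{\sigma}{12}\Big)^{2-r}.
$$
The energy is lower semicontinuous on the compact set $\mathcal V_r$. It is finite for almost every $V$, since each $e_i\neq0$. It therefore has a finite minimum. The penalty keeps many rows of a minimizer away from the unit sphere, where they have room to move.

**Lemma 3.1 (Room at the minimum).** *Every minimizer $V$ of $\Phi$ on $\mathcal V_r$ satisfies $P(V)\le L/8$.*

*Proof.* First let $r=2$. For $0<\lambda\le1$, the block $\lambda V$ is feasible and
$$
\Phi(\lambda V)=\Phi(V)-N\log\lambda+\mu(\lambda^2-1)P(V).
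$$
The derivative at $\lambda=1$ must be nonpositive. Hence $P(V)\le N/(2\mu)=L/32$.

Now let $r\ge3$. Draw a block $V^0$ with independent entries uniform on $[-a,a]$, where $a=1/(4\sqrt r)$. Its rows have norm at most $1/4$, so $P(V^0)\le L/16$.

Every hyperplane section of the unit cube has volume at most $\sqrt2$ [3]. Each coordinate of $(V^0)^\top e_i$ thus has density at most $\sqrt2/(2a\|e_i\|)\le1/(\sqrt2a\sigma)$. The $r$ coordinates are independent, so their joint density is at most $(\sqrt2a\sigma)^{-r}$.

Let $B$ be the centered ball of radius $\rho=\sigma/12$. Since $\sqrt{\pi e}<3$,
$$
\operatorname{vol}(B)\le(2\pi e/r)^{r/2}\rho^r\le(\sqrt2a\sigma)^r .
$$
Among densities bounded by $1/\operatorname{vol}(B)$, the uniform density on $B$ maximizes the mean of a decreasing radial function. Therefore
$$
\mathbb E\,\|(V^0)^\top e_i\|^{2-r}\le\int_0^\rho s^{2-r}\,\frac{rs^{r-1}}{\rho^r}\,ds=\frac r2\rho^{2-r}=\frac{\mu L}{16N}.
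$$
Summing over $i$ gives $\mathbb E\,\Phi(V^0)\le\mu L/8$. As $\kappa\ge0$, we conclude that $\mu P(V)\le\Phi(V)\le\mu L/8$. ∎

### 3.2 Moving one error away from the origin

**Theorem 3.2 (Necessary copies).** *For $r\ge2$ and $0<t\le L/8$, every library achieving radius $t$ at rank $r$ has size*
$$
N\ \ge\ \frac{L^2}{128\,r\,t^2}\Big(\frac{\sigma}{12\,t}\Big)^{r-2}. \tag{3}
$$

*Proof.* Let $V$ minimize $\Phi$, and put $y_i=V^\top e_i$. These vectors are nonzero because $\Phi(V)$ is finite. By (1), we may assume $\|y_1\|\le t$.

Let $I=\{k:\|v_k\|\le1/2\}$ and $W=\sum_{k\in I}w_k$. Lemma 3.1 gives $L-W\le4P(V)\le L/2$, so $W\ge L/2$. Define
$$
h_k=\frac{w_k}{W e_{1k}}\quad(k\in I),\qquad h_k=0\quad(k\notin I).
$$
Since $|e_{1k}|\ge w_k$,
$$
\langle h,e_1\rangle=1,\qquad |h_k|\le\frac1W\le\frac2L,\qquad \sum_kw_kh_k^2\le\frac1W\le\frac2L .
$$

Draw $\zeta$ uniformly from the sphere of radius $2t$ in $\mathbb R^r$, and set $V_\zeta=V+h\zeta^\top$. Only rows in $I$ change, each by at most $4t/L\le1/2$. Thus $V_\zeta\in\mathcal V_r$. The new product errors are
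$$
V_\zeta^\top e_i=y_i+\langle h,e_i\rangle\zeta .
$$
By (2), the expected $i$th potential is at most $\kappa(\|y_i\|)$ for every $i$. For $i=1$ it equals $\kappa(2t)$, whereas $\kappa(\|y_1\|)\ge\kappa(t)$. Since $\mathbb E\zeta=0$, the expected penalty is
$$
\mathbb E\,P(V_\zeta)=P(V)+4t^2\sum_kw_kh_k^2\le P(V)+8t^2/L .
$$
Minimality requires $\mathbb E\,\Phi(V_\zeta)\ge\Phi(V)$. Consequently
$$
\tfrac12t^{2-r}\le\kappa(t)-\kappa(2t)\le\frac{8\mu t^2}{L}
=\frac{64\,rN\,t^2}{L^2}\Big(\frac\sigma{12}\Big)^{2-r}.
$$
For $r=2$, the first inequality reads $1/2\le\log2$. Rearranging proves (3). ∎

In the running example, (3) is $c_rK^{r/2+1}/t^r$. The random block $V^0$ and a union bound would give only $c_rK^{r/2}/t^r$. Passing to a minimizer gains the factor $K$.

## 4. How often stochastic rounding meets the certificate

Throughout this section, the $\chi_k\sim\operatorname{Bernoulli}(\theta_k)$ are independent and $Y=\sum_k(\chi_k-\theta_k)v_k\in\mathbb R^r$.

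Gaussian approximation controls balls much larger than a single row. The certificate radius is too small for that approximation, and any smaller ball may have probability zero. We therefore reserve a set of coordinates with bounded total variance. The other coordinates bring the error near zero, and the reserved ones finish the correction.

### 4.1 Balls much larger than a row

**Lemma 4.1 (Large radius).** *There is a constant $T_r\ge1$ with the following property. If at most $K$ rows are present, each of norm at most $R$, and $t\ge T_rR>0$, then*
$$
\Pr(\|Y\|\le t)\ge c_r\min\Big\{1,\frac{t}{R\sqrt K}\Big\}^r .
$$

Appendix A gives the proof.

### 4.2 Coordinates with bounded total variance

We first show that the certificate tolerates a shift of the target at no cost.

**Lemma 4.2 (Shifted target).** *Let $V\in\mathcal V_r$, and let $z\in\mathbb R^r$ lie within distance $1/2$ of $V^\top[0,1]^K$. Then $\|V^\top\chi-z\|\le t_r$ for some binary $\chi$.*

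*Proof.* Choose $x\in[0,1]^K$ minimizing the length of $a=z-V^\top x$. If $a=0$, apply Lemma 2.1. Otherwise optimality gives $\langle a,v_k\rangle=0$ whenever $x_k$ is fractional. These rows have rank at most $r-1$. Apply Lemma 2.1 to them alone, keeping the other coordinates fixed. The added error is orthogonal to $a$ and has squared length at most $(r-1)/4$. The total squared error is at most $(r-1)/4+1/4$. ∎

**Lemma 4.3 (Bounded total variance).** *Let $V\in\mathcal V_r$ and $\sum_kq_k\le Q$, where $Q\ge1$. There is $\beta(Q)>0$, depending only on $Q$, such that*
$$
\Pr(\|Y-\lambda\|\le t_r)\ge\beta(Q)\qquad\text{whenever }\|\lambda\|\le1/4 .
$$

*Proof.* Replacing $(\chi_k,\theta_k,v_k)$ by $(1-\chi_k,1-\theta_k,-v_k)$ leaves $Y$ unchanged. We may thus assume $\theta_k\le1/2$, so that $\sum_k\theta_k\le2Q$.

Put $m=128Q$ and generate $\chi$ in two stages. First place each $k$ in a set $S$ independently with probability $p_k=\min\{1,m\theta_k\}$. Set $x_k=\theta_k/p_k\in[1/m,1/2]$ on $S$, and $x_k=0$ elsewhere. Then draw independent $\chi_k\sim\operatorname{Bernoulli}(x_k)$. The two stages together produce the required law.

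The $x_k$ are independent, with mean $\theta_k$ and variance at most $\theta_k/m$. Hence
$$
\mathbb E\|V^\top(x-\theta)\|^2\le\frac{2Q}m=\frac1{64},\qquad \mathbb E|S|\le2Qm .
$$
By Markov's inequality, with probability at least $1/2$ both $\|V^\top(x-\theta)\|\le1/4$ and $|S|\le8Qm$ hold.

In that event, $V^\top\theta+\lambda$ lies within $1/2$ of $V^\top x$. Lemma 4.2, applied to the rows in $S$, supplies a binary vector supported in $S$ for which $\|Y-\lambda\|\le t_r$. The second stage draws this vector with probability at least $m^{-|S|}$. We can take $\beta(Q)=\frac12m^{-8Qm}$. ∎

### 4.3 Combining the two estimates

The reserved coordinates must be able to correct the others in every direction. We select them by the determinant argument familiar from online regression and linear bandits [4].

**Lemma 4.4 (Reserved coordinates).** *For $0<\gamma\le1$, there is $Q=Q(r,\gamma)\ge1$ with the following property. For all $\theta$ and $V\in\mathcal V_r$, some set $J$ satisfies*
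$$
\sum_{k\in J}q_k\le Q,\qquad v_k^\top H^{-1}v_k\le\gamma\quad(k\notin J),\qquad\text{where } H=I_r+\sum_{k\in J}q_kv_kv_k^\top .
$$

*Proof.* Start with $J$ empty and add any index violating the second condition, until none remains. Adding $k$ multiplies $\det H$ by
$$
1+q_kv_k^\top H^{-1}v_k\ge1+\gamma q_k\ge e^{\gamma q_k/2}.
$$
At termination, $q=\sum_{k\in J}q_k$ satisfies $e^{\gamma q/2}\le\det H\le(1+q)^r$. This bounds $q$ in terms of $r$ and $\gamma$. ∎

**Theorem 4.5 (Stochastic rounding at the certificate radius).** *For all $\theta\in(0,1)^K$, $V\in\mathcal V_r$, and $t_r\le t\le\sqrt K$,*
$$
\Pr\big(\|V^\top(\chi-\theta)\|\le t\big)\ge c_r\Big(\frac t{\sqrt K}\Big)^r . \tag{4}
$$

*Proof.* Lemma 4.1 covers $t\ge T_r$. By monotonicity in $t$, it remains to prove $\Pr(\|Y\|\le t_r)\ge c_rK^{-r/2}$.

Take $J$, $H$, and $Q$ from Lemma 4.4 with $\gamma=(4T_r)^{-2}$. Let $Y'$ be the part of $Y$ indexed outside $J$. The corresponding vectors $H^{-1/2}v_k$ have norm at most $1/(4T_r)$. Lemma 4.1 therefore gives
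$$
\Pr\big(\|H^{-1/2}Y'\|\le1/4\big)\ge c_rK^{-r/2}. \tag{5}
$$
Fix any outcome outside $J$ that lies in this event, and put $\lambda=-H^{-1}Y'$. Then
$$
\|\lambda\|^2+\sum_{k\in J}q_k\langle v_k,\lambda\rangle^2=\lambda^\top H\lambda\le\frac1{16}. \tag{6}
$$

For $k\in J$, define $\theta_k'=\theta_k+q_k\langle v_k,\lambda\rangle$. By (6), $|\theta'_k-\theta_k|\le q_k/4$. Thus $\theta_k'\in(0,1)$ and $\theta_k'(1-\theta_k')\le2q_k$. Moreover,
$$
Y=-H\lambda+(H-I_r)\lambda+\sum_{k\in J}(\chi_k-\theta_k')v_k
=\sum_{k\in J}(\chi_k-\theta_k')v_k-\lambda .
$$
Let $\nu$ and $\nu'$ be the product laws on $\{0,1\}^J$ with means $\theta$ and $\theta'$. Let $A$ be the event $\|Y\|\le t_r$. Lemma 4.3 gives $\nu'(A)\ge\beta(2Q)$. By Cauchy–Schwarz and (6),
$$
\nu'(A)^2\le\nu(A)\,\mathbb E_\nu\Big(\frac{d\nu'}{d\nu}\Big)^2
=\nu(A)\prod_{k\in J}\Big(1+\frac{(\theta'_k-\theta_k)^2}{q_k}\Big)\le e^{1/16}\nu(A).
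$$
So $\nu(A)$ is at least a positive constant depending only on $r$. Multiplying by (5) completes the proof. ∎

## 5. The number of copies

### 5.1 Explicit libraries at ranks one and two

The following constructions adapt Knuth's prefix argument [5] and the Hobby–Rice theorem [6].

**Lemma 5.1 (Libraries from cut points).** *For $t\ge1/2$, we have $N_1(K,t)\le\lceil K/\lfloor2t\rfloor\rceil+1$. For $t_2\le t\le K$, we have $N_2(\frac12\mathbf1,t)=O(K^2/t^2)$.*

*Proof.* At rank one, order the coordinates so that $\theta_1\ge\dots\ge\theta_K$. Let $\chi^j$ round exactly the first $j$ coordinates up. With $\theta_0=1$ and $\theta_{K+1}=0$,
$$
\theta=\sum_{j=0}^K(\theta_j-\theta_{j+1})\chi^j .
$$
Hence zero is a convex combination of the numbers $V^\top(\chi^j-\theta)$. Their piecewise linear interpolation on $[0,K]$ has a zero and is $1$-Lipschitz. Keep the index $K$ and all multiples of $\lfloor2t\rfloor$ in $[0,K]$. One kept index is within $t$ of the zero.

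At rank two, the Hobby–Rice theorem says that any two integrable functions on an interval are orthogonal to a common $\pm1$ function with at most two sign changes. Apply it to the coordinates of $s\mapsto v_{\lceil s\rceil}$ on $(0,K]$. Let $x_k$ be the length of the part of $(k-1,k]$ with sign $+1$. Then $V^\top(x-\frac12\mathbf1)=0$.

If $t\ge1$, move each cut to the nearest point that is either $K$ or a multiple of $\lfloor t\rfloor$. Each move adds error at most $t/2$, and there are $O(K^2/t^2)$ resulting copies. If $t<1$, round the at most two fractional coordinates by Lemma 2.1. The result is one of the $O(K^2)$ binary strings with at most two changes. ∎

### 5.2 Sampled libraries at every rank

We use three standard results.

* **Hitting ranges** [7, 8]. Suppose a family of sets cuts out at most $\Pi(n)$ subsets from any $n$ points, and every set has probability at least $p$. Then $N\ge8/p$ independent samples miss some set with probability at most
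$$
2\,\Pi(2N)\,2^{-pN/2}. \tag{7}
$$
The families below are semialgebraic, so the required measurability conditions hold.
* **Sign patterns** [9, 10]. A list of $n\ge d$ polynomials of degree at most $D$ in $d$ real variables has at most $(8eDn/d)^d$ sign patterns, counting zero as a sign.
* **Random matrices** [11, Theorem 4.4.5]. An $N\times K$ matrix with independent mean-zero entries in $[-1,1]$ has operator norm at most $C_0(\sqrt N+\sqrt K)$ with positive probability. Here $C_0\ge1$ is absolute.

**Theorem 5.2 (Copies versus error).** *Let $K\ge r$.*

1. *For $r=1$ and $t\ge1/2$,*
$$
\frac K{2t}\le N_1(K,t)\le\Big\lceil\frac K{\lfloor2t\rfloor}\Big\rceil+1 .
$$
2. *For $r\ge2$ and $t_r\le t\le\sqrt K$,*
$$
c_r\,\frac{K^{r/2+1}}{t^r}\le N_r(K,t)\le C_r\,\frac{K^{r/2+1}}{t^r}\,\log\frac{2\sqrt K}t .
$$
3. *For $r\ge2$ and $\sqrt K\le t\le K$,*
$$
c_r\,\frac{K^2}{t^2}\le N_r(K,t)\le C_r\,\frac{K^2}{t^2}.
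$$

*The lower bounds hold for the half-offset row. With constants depending also on $\eta>0$, they hold for every row with $L\ge\eta K$.*

*Proof. Lower bounds.* Ball's plank theorem [12] states that if the unit ball of a normed space is covered by sets $\{|\varphi_i|\le a_i\}$, with each functional $\varphi_i$ of norm one, then $\sum_ia_i\ge1$. At rank one, (1) gives such a covering of $[-1,1]^K$ with $a_i=t/\|e_i\|_1\le t/L$. Hence $N\ge L/t$.

For $r\ge2$, suppose $L\ge\eta K$. Then $\sigma\ge L/\sqrt K\ge\eta\sqrt K$. If $t\le L/8$, Theorem 3.2 gives the lower bound in part 2. Its rank-two case gives the bound in part 3, because a library for rank $r$ also serves rank two. If $t>L/8$, then $K/t<8/\eta$, and in part 2 also $\sqrt K<8/\eta$. Both bounds then follow from $N\ge1$ after decreasing the constant.

*Upper bounds.* Part 1 is Lemma 5.1. For part 2, fix $\theta$ and sample $N$ independent stochastic roundings. Each $V\in\mathcal V_r$ defines the set
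$$
\{\chi:\|V^\top(\chi-\theta)\|^2\le t^2\}.
$$
By Theorem 4.5, this set has probability at least $p=c_r(t/\sqrt K)^r$. For fixed $\chi$, membership is a quadratic inequality in the $d=Kr$ entries of $V$. Thus $\Pi(2N)\le(32eN/d)^d$. For a sufficiently large absolute constant $A$, the choice $N=\lceil A(d/p)\log(2/p)\rceil$ makes (7) less than one. Some sample therefore meets every set, which proves part 2.

For part 3, first suppose $t\ge2C_0\sqrt K$, and take $N=\lceil4C_0^2K^2/t^2\rceil\le K$. The random matrix bound gives a library whose error matrix $E$, with rows $e_i^\top$, has operator norm at most $2C_0\sqrt K$. Every $V\in\mathcal V_r$ then satisfies
$$
\min_i\|V^\top e_i\|^2\le\frac{\|EV\|_F^2}N\le\frac{4C_0^2K^2}N\le t^2 .
$$
If $\sqrt K\le t<2C_0\sqrt K$, use part 2 at radius $\sqrt K$. It supplies $O_r(K)=O_r(K^2/t^2)$ copies. ∎

**How to read the tradeoff.** Setting $t=t_r$ gives Table 1. For $r\ge2$, naming the selected copy in an optimal library takes $(r/2+1)\log_2K+O_r(\log\log K)$ bits. Even squared error of order $K$, which one fresh stochastic rounding achieves in expectation, requires order $K$ prepared copies.

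The lower bounds also apply to typical rows. Independent uniform offsets have $\mathbb Ew_k=1/4$, so Hoeffding's inequality gives $L\ge K/5$ with probability $1-e^{-\Omega(K)}$.

### 5.3 One table for all rows

A threshold vector $u\in[0,1]^K$ defines the copy $\chi(u,\theta)$ that rounds coordinate $k$ up exactly when $u_k<\theta_k$.

**Corollary 5.3 (Universal thresholds).** *Draw $N=\lceil C_rK^{r/2+1}\log(2K)\rceil$ independent uniform threshold vectors $u^1,\dots,u^N$. With probability at least $1-2^{-K}$, the following holds simultaneously for every $\theta\in(0,1)^K$ and every block $V$ of rank at most $r$:*
$$
\min_{i\le N}\big\|V^\top\big(\chi(u^i,\theta)-\theta\big)\big\|^2\le\frac r4\max_k\|v_k\|^2 .
$$

*Proof.* Normalize $V$ to lie in $\mathcal V_r$. Each pair $(\theta,V)$ defines the set of $u$ whose copy has error at most $t_r$. By Theorem 4.5, this set has probability at least $p=c_rK^{-r/2}$.

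Fix $n$ threshold vectors. As $\theta$ varies, they produce at most $(n+1)^K$ different lists of copies. For each list, the error tests are $n$ inequalities of degree four in the $K(r+1)$ entries of $(\theta,V)$. The sign-pattern bound gives $\log\Pi(2N)=O_r(K\log N)$. Since $pN\ge c_rC_rK\log(2K)$, a sufficiently large $C_r$ makes (7) at most $2^{-K}$. ∎

## 6. Related work

Libraries join a covering problem over blocks to a probability estimate for a single block. Table 2 lists the closest earlier results.

| Result | Dimension | Setting | Conclusion |
|---|---|---|---|
| Balancing sets [5, 13] | $1$ | Sign weights | Exact family size |
| Hobby–Rice [6] | Any $r$ | Half offsets | Implies $O(K^r)$ copies |
| Complex planks [14] | $2$ | Euclidean ball | Sharp covering bound |
| Beck [15] | Any $r$ | Fair signs | Probability $\Omega_r(K^{-r/2})$ |
| This paper | Any $r$ | Bounded rows, any offsets | Library exponent $\min\{r,r/2+1\}$ |

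*Table 2. Comparison with the closest results.*

**Reusing rounded activations.** The model, the certificate, and the reuse problem come from Sao et al. [1]. Their open problem on reuse asks which joint structure among blocks permits a single copy. We impose no joint structure and count the copies required.

**Balancing sets.** Knuth balances a binary word by complementing a prefix [5]. Alon, Bergmann, Coppersmith, and Odlyzko determine how many sign vectors are needed so that every sign vector has small inner product with one of them [13]. Our rank-one statement is the analogue for real weights and requires no new idea. To our knowledge, the corresponding question for vector weights has not been studied. Theorem 5.2 shows that the Hobby–Rice construction has optimal order in the plane and is polynomially wasteful in every higher dimension.

**Plank theorems.** Condition (1) covers a product of $K$ balls by neighborhoods of subspaces of codimension $r$. Ball's real and complex plank theorems [12, 14] concern codimensions one and two, the latter in a Euclidean ball. Ortega-Moreno proves the complex theorem by maximizing a product of moduli and applying the maximum principle [16]. Glazyrin, Karasev, and Polyanskii develop that method using subharmonicity [17]. Our energy argument is modeled on these proofs. The Newtonian kernel and the comparison with a random block produce the factor $(\sigma/t)^{r-2}$. Perturbing only the interior rows handles the separate row constraints.

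**Small balls about the mean.** Beck proves that a random signed sum of $K$ unit vectors in $\mathbb R^r$ has length at most $\sqrt r$ with probability $\Omega_r(K^{-r/2})$ [15]. He, Juškevičius, Narayanan, and Spiro give an elementary planar proof [18]. Hollom and Sorkin [19] and Zhao and Li [20] study the effect of parity on the attainable radius. These results concern signs centered at zero. Beck's theorem is the case of Theorem 4.5 with half offsets, unit rows, and $t=t_r$. The extension keeps the radius and a uniform constant even when offsets approach the grid points.

## 7. Limitations and open problems

**Cost and rank dependence.** The results count copies and do not yield a fast matrix kernel. Finding a good copy by direct search costs one product per library member. The upper-bound constants also grow rapidly with $r$, so the theorems describe fixed rank and large $K$.

**A known list of blocks.** The lower bound concerns libraries that serve every block. For a given row and $B$ blocks fixed in advance, Theorem 4.5 and a union bound show that $O_r(K^{r/2}\log 2B)$ sampled copies suffice with probability at least $1/2$.

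**Clipping.** If clipping contributes an arbitrary fixed product error $g^{\mathrm{fix}}$, the guarantee in [1] becomes the optimum plus $rR^2/4$. Retaining it requires all $2^K$ copies, even at rank one. Given $\chi^\star$, take $v_k=1-2\chi_k^\star$ and $g^{\mathrm{fix}}=-V^\top(\chi^\star-\theta)$. The error of any copy is then its Hamming distance from $\chi^\star$, so only $\chi^\star$ meets the guarantee.

**Open Problem 7.1 (The logarithmic factor).** We have not closed the logarithmic gap in part 2 of Theorem 5.2. Lemma 5.1 removes it at rank two with half offsets. Is it necessary for $r\ge3$?

**Open Problem 7.2 (Explicit tables).** For fixed $r\ge2$, can a table with the property in Corollary 5.3 and size $K^{r/2+1+o(1)}$ be constructed in deterministic polynomial time?

## 8. Conclusion

At fixed rank and without clipping, polynomially many copies of an activation row retain the full product-aware certificate for every weight block. The required exponents are $1,2,\frac52,3,\frac72,\dots$ at ranks $1,2,3,4,5,\dots$. From rank two onward, selecting among stochastic roundings from a fixed table is optimal up to a logarithmic factor.

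## Appendix A. Proof of the large-radius estimate

*Proof of Lemma 4.1.* We bound the indicator of a ball from below by the characteristic function of a bounded random vector. The construction is of the kind used by Yudin [21].

**The test function.** The density $\frac12\cos\xi$ on $[-\pi/2,\pi/2]$ has characteristic function $\phi(z)=\cos(\pi z/2)/(1-z^2)$. For $z\in\mathbb R^r$, set
$$
f(z)=\Big(1-\frac{\|z\|^2}{2r}\Big)\prod_{j=1}^r\phi(z_j)^2 .
$$
Then $f(z)\le\mathbf 1\{\|z\|^2\le2r\}$. Expanding the first factor as $\frac12+\frac1{2r}\sum_j(1-z_j^2)$ gives
$$
f(z)=\frac12\prod_j\phi(z_j)^2+\frac1{2r}\sum_j\cos\Big(\frac{\pi z_j}2\Big)\phi(z_j)\prod_{l\ne j}\phi(z_l)^2 .
$$
This is a convex combination of characteristic functions. Thus $f(z)=\mathbb Ee^{i\langle\Xi,z\rangle}$ for a random vector $\Xi$ supported in $\mathcal D=[-\pi,\pi]^r$.

Every term contains a factor $\phi$ in each coordinate, so $\Xi$ has density at most one. The first term contributes a density that is continuous and positive inside $\mathcal D$. Hence the density of $\Xi$ is at least some $b_r\in(0,1]$ on $\frac12\mathcal D$.

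**Comparison with a Gaussian.** Put $Z=\sqrt{2r}\,Y/t$. For $\xi\in\mathcal D$, define
$$
\alpha_k=\frac{\sqrt{2r}}t\langle\xi,v_k\rangle,\qquad s(\xi)=\sum_kq_k\alpha_k^2,\qquad\psi(\xi)=\mathbb Ee^{i\langle\xi,Z\rangle}.
$$
Let $\delta=b_r/2^{r+4}$ and $T_r=\sqrt2\,\pi r/\delta$. The hypothesis $t\ge T_rR$ ensures $|\alpha_k|\le\delta$.

Taylor's theorem gives $\mathbb Ee^{i\alpha_k(\chi_k-\theta_k)}=1+x_k$ with $|x_k+q_k\alpha_k^2/2|\le q_k|\alpha_k|^3/6$. In particular, $|x_k|\le\frac23q_k\alpha_k^2\le\frac12$. Using $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$, we obtain
$$
\big|\log(1+x_k)+q_k\alpha_k^2/2\big|\le\delta q_k\alpha_k^2 .
$$
By independence, $\psi=\exp(-s/2+\epsilon)$ with $|\epsilon|\le\delta s$. Since $\delta\le1/4$,
$$
|\psi-e^{-s/2}|\le\delta s\,e^{-s/4}\le8\delta\,e^{-s/8}. \tag{8}
$$

**Integration.** The function $s$ is a quadratic form, so a change of scale gives
$$
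\mathbb Ee^{-s(\Xi)/8}\le\int_{\mathcal D}e^{-s/8}=2^r\int_{\frac12\mathcal D}e^{-s/2}\le\frac{2^r}{b_r}\,\mathbb Ee^{-s(\Xi)/2}.
$$
Combining this with (8) and the choice of $\delta$ yields
$$
\Pr(\|Y\|\le t)\ge\mathbb Ef(Z)=\mathbb E\psi(\Xi)\ge\tfrac12\,\mathbb Ee^{-s(\Xi)/2}.
$$
Finally, $s(\xi)\le rKR^2\|\xi\|^2/(2t^2)$. Thus $s\le r/2$ on the centered ball of radius $\min\{1,t/(R\sqrt K)\}$, which lies in $\frac12\mathcal D$. Integrating over this ball proves the lemma. ∎
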